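# Recovering a Power System of Three or More Generators and Its Zubov Network from Stability Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns learning the domain of attraction and the solution of Zubov's equation for the classical swing model of $m\ge3$ generators, with any topology, any losses and positive damping. In Theorem 1, we prove that the domain of attraction of a stable operating point determines the vector field. We then give an effective version. Suppose that the operating point is known, and let $\Lambda$ bound $m$, the coefficients and the inverse radius of a stable neighborhood. From $\mathrm{poly}(\Lambda)\epsilon^{-2}$ noisy binary labels at adaptively chosen states, linear least squares recovers all coefficients within $\epsilon$, with high probability. A label tells whether a state returns to the operating point with its angle separations below a threshold in $[1/\Lambda,\Lambda]$. Plain membership in the domain of attraction can be used instead if stable states near the operating angles have relative speeds below $\Lambda$. The same data yield a neural network that approximates the finite-horizon Zubov function within $\epsilon$ at every state of a box. Its cost is polynomial in $\Lambda$, $1/\epsilon$, the horizon $T$, the size of the box and $e^{LT}$, where $L$ is a Lipschitz constant of the system. For adaptively chosen data, this solves the problem of finding such a network, left open by Kang, Sun and Xu.

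## 1 Introduction

The domain of attraction (DOA) of a stable equilibrium is the set $\{V<1\}$, where $V$ solves Zubov's partial differential equation [1]. For a power system, it consists of the post-fault states from which the generators return to the operating point. Under hyperbolicity and transversality assumptions, its boundary is a union of stable manifolds [2]. In high dimensions, $V$ is now often approximated by neural networks [3, 4, 5].

Kang, Sun and Xu [4] expressed $V$ through an integral along trajectories and trained a network on sampled values. For $m$ generators, they proved that some network of $n$ neurons approximates a finite-horizon version of $V$ with error $O(m^3/\sqrt n)$. The constant depends on the horizon and on bounds for the vector field and its Jacobian. They left open how to find the network, and named two obstacles. Training is nonconvex, and no amount of data is known to guarantee the error at every state.

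Later methods address these obstacles separately. A trained network can be checked with a satisfiability solver [5], at a high computational cost. Convex regression is used in [6, 7], but the error bound of [7] depends on a fill distance, which calls for exponentially many samples in high dimensions. Quadratic Lyapunov functions are fitted to trajectories in [8], and Gaussian processes to binary labels in [9]. In general, uniform approximability by small networks does not imply uniform learnability from polynomially many values [10]. We know of no earlier method for this problem that has a uniform guarantee and a cost polynomial in $m$.

In this paper, the learner sees only the outcomes of stability tests. It is given neither trajectories nor the network. For the classical model with $m\ge3$, the contributions are as follows.

(a) Two systems with the same DOA are identical (Theorem 1). The boundary need not be smooth, and no energy function or transversality is assumed.

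(b) Given the operating point, polynomial bounds on the data and adaptive queries, polynomially many labels recover the system by linear algebra (Theorem 2). The labels may come from the usual angle-separation test, from values of $V$, or, under a bound on the speeds of stable states, from the DOA itself (Lemma 3).

(c) Under the same assumptions, the labels give a network with a guaranteed uniform error for the finite-horizon function of [4] (Theorem 3). The cost is polynomial except for the usual factor that is exponential in the horizon. The labels also determine, with no such factor, the fate of every state whose fate is robust to small disturbances (Corollary 1).

The closest idea comes from galactic dynamics. Green and Ting [11] and An et al. [12] recover a force from a stationary phase-space density, using the linearity of the transport equation in the force. An et al. prove uniqueness for a smooth density with a nonsingular velocity Hessian, and observe that nonuniqueness forces unbounded level sets in velocity. Here the given function may be the indicator of an irregular set, the damping is unknown, and the conditioning must be polynomial in the dimension. We also use weak formulations as in [13], a determinant argument familiar from [14], and the linear form of Zubov's equation as in [6]. The new ingredients are the volume argument of Lemma 1 and the tests of Lemma 2.

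## 2 A uniqueness theorem for the domain of attraction

Let $\delta\in\mathbb R^m$ be the rotor angles and $\omega\in\mathbb R^m$ the deviations from synchronous speed. After division by the inertias, the model of [4] takes the form

$$\dot\delta_i=\omega_i,\qquad \dot\omega_i=F_i(\delta)-\gamma_i\omega_i,\qquad \gamma_i>0,\tag{1}$$

$$F_i(\delta)=P_i+\sum_{j\ne i}\big[a_{ij}\sin(\delta_i-\delta_j)+b_{ij}(1-\cos(\delta_i-\delta_j))\big].\tag{2}$$

We impose no symmetry, sign or sparsity condition on $a$ and $b$. The form (2) is preserved by translations of $\delta$. The state is $x=(\delta,\omega)\in\mathbb R^{2m}$, the vector field is $f$, and its flow is $\phi(t,x)$.

Products and quotients of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. An operating point $\delta^*$ with $F(\delta^*)=0$ gives a line of equilibria

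$$\mathcal E=\{(\delta^*+t\mathbf 1,0);\ t\in\mathbb R\}.$$

We assume that $\mathcal E$ is asymptotically stable. Its DOA, $\mathcal D$, is the open set of states whose distance to $\mathcal E$ tends to zero.

**Theorem 1.** *Let $m\ge3$. Consider two systems (1)–(2), each with an asymptotically stable line of equilibria. If the two domains of attraction agree up to a null set, then the two vector fields are equal.*

**Remark.** The theorem fails for $m=2$. If $\gamma_1=\gamma_2$, adding $\sin(\delta_1-\delta_2-\delta_1^*+\delta_2^*)$ to both forces does not change $\mathcal D$.

Let $\chi$ be the indicator of $\mathcal D$. Let $\mathcal H$ be the linear space of smooth vector fields $X$ such that $X\cdot\nabla\chi=0$ in the sense of distributions. A complete field belongs to $\mathcal H$ if and only if its flow preserves $\mathcal D$ up to null sets. In particular, $f\in\mathcal H$. The main step of the proof is the following lemma.

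**Lemma 1.** *Let $m\ge3$ and $g=(0,\,G(\delta)-\Gamma\omega)$, where $G$ has the form (2) and $\Gamma\in\mathbb R^m$. If $g\in\mathcal H$, then $\Gamma=0$ and $G\equiv c\gamma$ for a constant $c$.*

*Proof.* We identify $\delta$ with $\delta+t\mathbf 1$ and compute volumes in the quotient. Let $\mathbb T=\mathbb R^m/(\mathbb R\mathbf 1+2\pi\mathbb Z^m)$. Distinct lattice translates of $\mathcal E$ have disjoint domains of attraction. Hence the projection $\pi:\mathcal D\to\mathbb T\times\mathbb R^m$ is injective, and for every measurable $Y$,

$$\operatorname{vol}\{x\in\mathcal D;\ \pi(x)\in Y\}\le\operatorname{vol}Y.\tag{3}$$

Fix a ball $B\subset\mathcal D$, and put $B_t=\phi(-t,B)\subset\mathcal D$ and $\bar\gamma=\sum_i\gamma_i$. The divergence of $f$ is $-\bar\gamma$, so $\operatorname{vol}B_t=e^{\bar\gamma t}\operatorname{vol}B$. The force $F$ is bounded, and $\xi=\delta+\omega/\gamma$ satisfies $\dot\xi=F/\gamma$. Therefore, for $t\ge1$,

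$$|\omega_i|\le Ce^{\gamma_it},\qquad \operatorname{osc}\xi\le Ct\qquad\text{on }B_t.\tag{4}$$

Let $\Phi_s$ be the flow of $g$, which leaves $\delta$ fixed. Fix an integer $N$. Put $h=1/N$ if $\Gamma\neq0$, and $h=t^2$ if $\Gamma=0$. For all large $t$, the sets $\Phi_{nh}(B_t)$, $0\le n<N$, lie in $\{|\omega_i|\le C'e^{\gamma_it}\}$, and the Jacobians of these maps are at least $1/C'$. Here $C'$ is independent of $N$. Up to null sets, these sets lie in $\mathcal D$. By (3), their union has volume at most $C''e^{\bar\gamma t}$, with $C''$ independent of $N$.

Call $x\in B_t$ *returning* if $\Phi_{nh}(x)\in B_t$ for some $1\le n<N$. The $N$ images of the set of non-returning points are pairwise disjoint. Suppose that, for every $N$, the returning points have volume $o(e^{\bar\gamma t})$ as $t\to\infty$. Then $N\operatorname{vol}B\le C'C''$ for every $N$, a contradiction.

By (4), the change of speed $\Delta\omega$ at a return satisfies

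$$\operatorname{osc}(\Delta\omega/\gamma)\le2Ct.\tag{5}$$

Suppose that $\Gamma_i\ne0$ for some $i$. We have $\Delta\omega_j=(e^{-\Gamma_jn/N}-1)\omega_j+O(1)$ for all $j$. Once the other speeds are given, (5) confines $\omega_i$ to at most $N$ intervals of length $O_N(t)$. By (3) and (4), the returning points have volume $O_N(te^{(\bar\gamma-\gamma_i)t})$. This gives the contradiction above, so $\Gamma=0$.

Now $\Delta\omega=nt^2G(\delta)$, and (5) gives $\operatorname{osc}(G(\delta)/\gamma)\le2C/t$. If some trigonometric polynomial $G_i/\gamma_i-G_l/\gamma_l$ is not identically zero, this condition defines a subset of $\mathbb T$ of measure $o(1)$. Then (3) and (4) again give the contradiction. Hence all these differences vanish.

Given $i\ne j$, choose $l\notin\{i,j\}$. The function $G_l$ has no term in $\delta_i-\delta_j$, so $G_i$ has none. Thus $G$ is constant and $G/\gamma\in\mathbb R\mathbf 1$. ∎

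*Proof of Theorem 1.* Let $\hat f$ be the second vector field and $\hat{\mathcal D}$ its DOA. Then $\hat f-f\in\mathcal H$, so $\hat f=f+(0,c\gamma)$ by Lemma 1. Suppose that $c\ne0$. Then $(0,\gamma)\in\mathcal H$.

If a constant field belongs to $\mathcal H$, then translations along it preserve $\mathcal H$. Therefore

$$f(x+(0,\gamma))-f(x)=(\gamma,-\gamma^2)\in\mathcal H.$$

Taking a second difference of $f$ along this new constant field gives

$$\big(0,\ F(\delta+s\gamma)+F(\delta-s\gamma)-2F(\delta)\big)\in\mathcal H\qquad\text{for all }s.$$

By Lemma 1 this field is constant. Its mean over the angles is zero, so it vanishes. Hence $s\mapsto F(\delta^*+s\gamma)$ is affine and bounded, and so it is zero. All the points $(\delta^*+s\gamma,0)$ are then equilibria, and asymptotic stability forces $\gamma\in\mathbb R\mathbf 1$.

It follows that $\mathcal D+(0,c\mathbf 1)$ agrees with $\mathcal D$, and thus with $\hat{\mathcal D}$, up to a null set. However, if $(\delta,\omega)$ solves (1), then $(\delta+ct\mathbf 1,\omega+c\mathbf 1)$ solves the second system. A trajectory of $\hat f$ starting in $\mathcal D+(0,c\mathbf 1)$ therefore has $\omega\to c\mathbf 1\neq0$, and does not lie in $\hat{\mathcal D}$. This contradiction shows that $c=0$. ∎

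## 3 A computational algorithm based on stability labels

From now on $m\ge3$ and the operating point is known. We translate it to $\delta^*=0$, so that $P_i=0$ in (2). The unknown is $p=(\gamma,a,b)\in\mathbb R^d$, where $d=2m^2-m$. Write

$$f=f_p=(\omega,0)+g_p,\qquad g_q=(0,\,G_q(\delta)-\Gamma_q\omega),\tag{6}$$

where $g_q$ is linear in $q\in\mathbb R^d$ and $G_q(0)=0$.

**Assumption 1.** A number $\Lambda\ge m$ is known, with $\|p\|\le\Lambda$. Put $r=1/\Lambda$. A query at $x$ returns a label $y\in[0,1]$, drawn independently of the past, with mean $u(x)$. The measurable function $u$ has the following properties.

1. On the slab $\|\delta\|_\infty<r$, in the sense of distributions,
$$f\cdot\nabla u=c_1u+c_2.\tag{7}$$
Here $c_1,c_2$ are known continuous functions bounded in absolute value by $\Lambda(1+\|x\|^2)$.
2. $u(x)\ge3/4$ if $\|x\|_\infty<r$.
3. $u(x)\le1/4$ if $\|\delta\|_\infty<r$ and $\operatorname{osc}\omega\ge\Lambda$.

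Section 4.1 verifies this assumption for four kinds of labels. It remains true when $\Lambda$ is increased.

Below, $C_0$ is an absolute constant that may change from line to line, and *polynomially bounded* means at most $\Lambda^{C_0}$. Running time counts operations on real numbers, including elementary functions, uniform random numbers and evaluations of $c_1,c_2$.

Let $\rho(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, and $\rho=0$ elsewhere. This is the density of the median of five uniform variables on $[-1,1]$. A *box kernel* with center $x^0$ and half-widths $w_i$ is the probability density

$$k(x)=\prod_{i=1}^{2m}w_i^{-1}\rho\big((x_i-x_i^0)/w_i\big).$$

It satisfies $\int|\partial_ik|\le2/w_i$ and $\int(\partial_ik)^2/k=10/w_i^2$.

A *test* is a mixture $K=\int_0^1k_s\,ds$ of box kernels supported in the slab, whose centers, half-widths and inverse half-widths are polynomially bounded. Define $A(K)\in\mathbb R^d$ and $B(K)\in\mathbb R$ by

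$$A(K)\cdot q=\int u\operatorname{div}(g_qK),\qquad B(K)=-\int\big[u\,(\omega\cdot\nabla_\delta K+c_1K)+c_2K\big].$$

Integrating (7) against $K$ gives a linear equation for the unknown system,

$$A(K)\cdot p=B(K).\tag{8}$$

Its coefficients can be estimated from labels. Draw $s$ uniformly from $[0,1]$, draw $x$ from $k_s$, and query $y$. Then

$$y\,\frac{\operatorname{div}(g_qk_s)}{k_s}\qquad\text{and}\qquad-y\Big(\frac{\omega\cdot\nabla_\delta k_s}{k_s}+c_1\Big)-c_2\tag{9}$$

are unbiased estimates of $A(K)\cdot q$ and $B(K)$. For $\|q\|=1$, their second moments are polynomially bounded.

The difficulty is to choose tests for which the system (8) is well conditioned, although nothing is known about the shape of the stable set. Lemma 2 below gives a number $\mu=\Lambda^{-C_0}$ and, for every unit vector $q$, an explicit test $K_q$ with $|A(K_q)\cdot q|\ge\mu$.

**Algorithm 1.** Let $\epsilon,\kappa\in(0,1)$. Put $n_0=\lceil C_0d\log\Lambda\rceil$ and $\zeta=\epsilon\mu/(4\sqrt{n_0}(\Lambda+1))$. Start with the $d\times d$ matrix $H=0$.

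1. *Choosing a direction.* If $H-\frac{\mu^2}4\mathrm{Id}$ is positive definite, or if $n_0$ rounds have been made, go to Step 3. Otherwise, use symmetric elimination to find a unit vector $q$ with $q^\top Hq\le\mu^2/4$.
2. *Generating data.* Apply the median of means to (9) to obtain estimates $\hat A,\hat B$ of $A(K_q),B(K_q)$. Use enough samples that both errors have norm at most $\zeta$ with probability at least $1-\kappa/n_0$. Add $\hat A\hat A^\top$ to $H$ and return to Step 1.
3. *Training.* Output a minimizer $\hat p$ of $\sum(\hat A\cdot\hat p-\hat B)^2$, where the sum is over all rounds.

Let $\nu$ be the average of the densities $K_q$ that were used.

**Theorem 2.** *Under Assumption 1, Algorithm 1 uses at most $\Lambda^{C_0}\epsilon^{-2}\log(2/\kappa)$ queries and operations. With probability at least $1-\kappa$, both of the following hold.*

1. *$\|\hat p-p\|\le\epsilon$.*
2. *For every $p'$ with $\|p'\|\le\Lambda$, and every bounded measurable $u'$ that solves (7) on the slab with $f_{p'}$ in place of $f$,*
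$$\|p'-p\|\le\Lambda^{C_0}\|u'-u\|_{L^2(\nu)}.\tag{10}$$

We first construct the tests.

**Lemma 2.** *Under Assumption 1, there is $\mu=\Lambda^{-C_0}$ with the following property. From any unit vector $q$ and the number $\Lambda$, one can compute in polynomial time a test $K_q$ such that $|A(K_q)\cdot q|\ge\mu$.*

*Proof.* Write $g_q=(0,G-\Gamma\omega)$, and let $a,b$ denote the coefficients of $G$. We use two small numbers $\tau<1/(2\Lambda)$ and $\sigma\le r/8$, fixed at the end. The kernel $k_0$ has half-width $\sigma$ in the angles and $r/8$ in the speeds. We choose its center, a field $g^0$ close to $g_q$, and a time $S$, so that the flow of $g^0$ carries $k_0$ from the region of item 2 of Assumption 1 to the region of item 3.

*Case 1: $\|\Gamma\|_\infty\le\tau$.* Since $d\le2\Lambda^2$, some pair $i\ne j$ has $\max(|a_{ij}|,|b_{ij}|)\ge1/(2\Lambda)$. Choose $l\notin\{i,j\}$, and put $\Delta=G_i-G_l$ and $t=r/4$. The only term of $\Delta$ that involves both $\delta_i$ and $\delta_j$ is the one with coefficients $a_{ij},b_{ij}$. Hence

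$$\Delta(te_i+te_j)-\Delta(te_i)-\Delta(te_j)=-2(1-\cos t)\,b_{ij},$$

$$\Delta(te_i-te_j)-\Delta(te_i)-\Delta(-te_j)=2(1-\cos t)(b_{ij}\cos t-a_{ij}\sin t).$$

One of these has absolute value at least $\sin t\,(1-\cos t)\max(|a_{ij}|,|b_{ij}|)$. So one of the five points that appear, say $\delta^0$, satisfies

$$\operatorname{osc}G(\delta^0)\ge\theta\Lambda^{-4}$$

for an absolute constant $\theta>0$. Center $k_0$ at $(\delta^0,0)$, and put

$$g^0=(0,G(\delta^0)),\qquad S=(\Lambda+1)\Lambda^4/\theta.$$

After time $S$ along $g^0$, every point of the box has $\operatorname{osc}\omega\ge\Lambda$.

*Case 2: $|\Gamma_i|=\|\Gamma\|_\infty>\tau$ for some $i$.* Center $k_0$ at $(0,\frac r2e_i)$, and put

$$g^0=(0,-\Gamma\omega),\qquad S=-\log(4\Lambda^2)/\Gamma_i.$$

The time $S$ may be negative. At time $S$, the flow has multiplied $\omega_i$ by $4\Lambda^2$. At all intermediate times, every speed is multiplied by a factor between $1/(4\Lambda^2)$ and $4\Lambda^2$. At the end, $\omega_i\ge3\Lambda/2$ and $|\omega_j|\le\Lambda/2$ for $j\ne i$. Again $\operatorname{osc}\omega\ge\Lambda$.

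In both cases, the flow of $g^0$ fixes $\delta$ and is affine in each speed separately. It therefore maps box kernels to box kernels. Let $k_s$ be the image of $k_0$ at time $sS$, and put $K_q=\int_0^1k_s\,ds$. Since $\partial_sk_s=-S\operatorname{div}(g^0k_s)$, items 2 and 3 give

$$S\int u\operatorname{div}(g^0K_q)=\int uk_0-\int uk_1\ge\frac12.\tag{11}$$

It remains to replace $g^0$ by $g_q$. Their difference has no angle component. Consequently, $\operatorname{div}((g_q-g^0)k_s)$ contains no derivative of $k_s$ in $\delta$, and no factor $1/\sigma$ arises. Using $\int|\partial_ik|\le2/w_i$, we obtain

$$\int\big|\operatorname{div}((g_q-g^0)K_q)\big|\le\begin{cases}\Lambda^{C_0}(\sigma+\tau)&\text{in Case 1},\\ \Lambda^{C_0}\sigma&\text{in Case 2},\end{cases}\tag{12}$$

with $C_0$ independent of $\sigma$ and $\tau$.

In Case 1, $S$ does not depend on $\tau$. Choose $\tau$ to be a negative power of $\Lambda$ for which the $\tau$ term in (12) is at most $1/(8S)$. Then $|S|$ is polynomially bounded in both cases. Next, choose $\sigma$ to be a negative power of $\Lambda$ for which the $\sigma$ term is at most $1/(8|S|)$ in both cases. Now $K_q$ is a test, and (11)–(12) give $|A(K_q)\cdot q|\ge1/(4|S|)$. ∎

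*Proof of Theorem 2.* For a variable of variance $v$, the median of means has error at most $\zeta$ with probability $1-\kappa'$ after $O((1+v\zeta^{-2})\log(2/\kappa'))$ samples. We apply this to each coordinate in each round, with fresh samples. This gives the stated cost. With probability at least $1-\kappa$ all estimates are within $\zeta$, and we assume this from now on.

Put $H'=H+\frac{\mu^2}4\mathrm{Id}$. In each round, $q^\top H'q\le\mu^2/2$ and $|\hat A\cdot q|\ge\mu-\zeta\ge3\mu/4$. By the Cauchy–Schwarz inequality,

$$\frac{\det(H'+\hat A\hat A^\top)}{\det H'}=1+\hat A^\top H'^{-1}\hat A\ge1+\frac{(\hat A\cdot q)^2}{q^\top H'q}>2.$$

Each $\|\hat A\|$ is polynomially bounded. After $n$ rounds, therefore, $2^n\le(1+n\Lambda^{C_0})^d$. This forces $n<n_0$ if the constant in $n_0$ is large enough. Thus the algorithm stops with $H-\frac{\mu^2}4\mathrm{Id}$ positive definite.

Let $\hat{\mathbf A}$ and $\mathbf A$ be the $n\times d$ matrices of estimated and exact rows, and let $\hat{\mathbf B}$ be the vector of estimated right-hand sides. The least singular value of $\hat{\mathbf A}$ exceeds $\mu/2$. The vector $\hat{\mathbf A}(\hat p-p)$ is an orthogonal projection of $\hat{\mathbf B}-\hat{\mathbf A}p$. By (8),

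$$\|\hat p-p\|\le\frac2\mu\|\hat{\mathbf B}-\hat{\mathbf A}p\|\le\frac2\mu\sqrt n\,(\Lambda+1)\zeta\le\epsilon.$$

This proves (1).

For (2), note that $\|\mathbf A-\hat{\mathbf A}\|\le\sqrt n\,\zeta\le\mu/4$. Hence the least singular value of $\mathbf A$ is at least $\mu/4$. Subtracting the weak equations for $u$ and $u'$ gives, for every test,

$$A(K)\cdot(p'-p)=\int(u-u')\big[\operatorname{div}(f_{p'}K)+c_1K\big].$$

By the Cauchy–Schwarz inequality and the bound on $\int(\partial_ik_s)^2/k_s$, the right-hand side is at most $\Lambda^{C_0}\|u-u'\|_{L^2(K)}$ in absolute value. Squaring and summing over the rounds proves (10). ∎

**Remark.** The proof tolerates a bias of size $\Lambda^{-C_0}\epsilon$ in the labels, since such a bias moves the means of (9) by a small fraction of $\zeta$. The labels may therefore come from a numerical solver of this accuracy.

## 4 An application: Zubov's equation for power systems

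### 4.1 Stability labels

For a weight $W\ge0$ and a number $\alpha>0$, define

$$z(T,x)=\int_0^TW(\phi(t,x))\,dt,\qquad V_T(x)=\tanh(\alpha z(T,x)).\tag{13}$$

For suitable weights, $V=V_\infty$ is the solution of Zubov's equation constructed in [4]. In practice, a state is also declared unstable when its angles separate too far. For a threshold $\beta$, this gives the set

$$\mathcal D_\beta=\{x\in\mathcal D;\ \operatorname{osc}\delta(t)<\beta\text{ for all }t\ge0\}.$$

The union of these sets over all $\beta$ is $\mathcal D$.

Let $\Lambda_0\ge m$ be known, with $\|p\|\le\Lambda_0$ and $\alpha,\beta\in[1/\Lambda_0,\Lambda_0]$. Put $Q=\{\|x\|_\infty<1/\Lambda_0\}$. We consider four kinds of labels.

- **(a) Angle-separation test.** The label is $1$ if $x\in\mathcal D_\beta$, and $0$ otherwise. Assume that $Q\subset\mathcal D_\beta$.
- **(b) Finite simulation.** The label is $1$ if $\operatorname{osc}\delta(t)<\beta$ up to an independent exponentially distributed time of mean $\Lambda_0$, and $0$ otherwise. Assume that $Q\subset\mathcal D_\beta$.
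- **(c) Membership in the DOA.** The label is $\chi(x)$. Assume that $Q\subset\mathcal D$, and that every $x\in\mathcal D$ with $\|\delta\|_\infty<1/\Lambda_0$ has $\operatorname{osc}\omega<\Lambda_0$.
- **(d) Zubov value.** The label is $(1-V)/(1+V)$, with $W=\operatorname{dist}(x,\mathcal E)^2$. Assume that $2\alpha z(\infty,x)\le1/4$ on $Q$.

In (a) and (c), the label may also be flipped with a fixed, unknown probability $\lambda\le1/4$.

**Lemma 3.** *In each of the cases (a)–(d), Assumption 1 holds with $\Lambda=\Lambda_0^{C_0}$.*

*Proof.* In the slab, $\operatorname{osc}\delta<\beta$. In (a) and (c), $u$ equals $\lambda$ plus $1-2\lambda$ times an indicator. It is constant along trajectories inside the slab, so (7) holds with $c_1=c_2=0$.

In (b), $u=1-e^{-T_\beta/\Lambda_0}$, where $T_\beta$ is the first time at which $\operatorname{osc}\delta\ge\beta$. This time decreases at unit rate along trajectories in the slab. Hence (7) holds with $c_1=-c_2=1/\Lambda_0$.

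In (d), $u=e^{-2\alpha z(\infty,x)}$, so $u(\phi(t,x))=e^{2\alpha z(t,x)}u(x)$. Hence (7) holds with $c_1=2\alpha W$ and $c_2=0$.

Item 2 follows from the assumptions on $Q$, and item 3 is assumed in (c). To prove item 3 in the other cases, put $h=\delta_i-\delta_j$ and $t_0=1/\Lambda_0$. Since $\|F\|_\infty\le3\Lambda_0^2$, variation of constants gives $|h-h_0|\le3$ on $[0,t_0]$, where $h_0$ is the same difference for the unforced motion. The function $h_0$ satisfies

$$\partial_t(\partial_t+\gamma_i)(\partial_t+\gamma_j)h_0=0,\qquad h_0'(0)=\omega_i-\omega_j.$$

Rescale time to $[0,1]$. The parameters $\gamma_it_0$ and $\gamma_jt_0$ lie in $[0,1]$. By compactness, the $L^2$ norm of a solution is at least an absolute constant $\theta'>0$ times the norm of its initial data. Therefore

$$\Big(\frac1{t_0}\int_0^{t_0}h^2\,dt\Big)^{1/2}\ge\theta't_0|\omega_i-\omega_j|-3.$$

If $|\omega_i-\omega_j|\ge\Lambda_0^{C_0}$ with $C_0$ large, the right-hand side exceeds $\Lambda_0^2$. Then $T_\beta\le t_0$, which gives item 3 in (a) and (b). In (d), $W\ge h^2/2$ gives $2\alpha z(\infty,x)\ge\Lambda_0^2$, so $u\le1/4$. ∎

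**Remark.** Without the speed bound in (c), Lemma 1 still shows that the vectors $A(K)$ span $\mathbb R^d$ as $K$ ranges over all smooth functions of compact support. So $d$ equations of the form (8) determine $p$. We do not prove a polynomial bound on their conditioning.

### 4.2 Is it possible to find the network from data?

We now consider the function $V_T$ of [4, Theorem 3], for which $W=\|f\|^2/1000$. The weight $W=\operatorname{dist}(x,\mathcal E)^2$ is also allowed. Let $L$ be a known Lipschitz constant of $f$. It can be taken independent of $m$ when $\gamma$ and the absolute row and column sums of $a$ and $b$ are bounded.

**Theorem 3.** *Suppose that Assumption 1 holds, and that $\alpha,T,L\le\Lambda$. Let $\mathcal R=\{\|x\|_\infty\le\Lambda\}$ and $\epsilon,\kappa\in(0,1)$. With at most*

$$\Lambda^{C_0}e^{2LT}\epsilon^{-2}\log(2/\kappa)$$

*queries and operations, one can construct a feedforward network $V^{NN}$ of at most $\Lambda^{C_0}e^{LT}\epsilon^{-1}\log(2/\epsilon)$ hyperbolic tangent neurons such that, with probability at least $1-\kappa$,*

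$$|V^{NN}(x)-V_T(x)|\le\epsilon\qquad\text{for all }x\in\mathcal R.\tag{14}$$

*The only optimization problem solved is the linear least-squares problem of Algorithm 1.*

*Proof.* For $t\le T$, trajectories from $\mathcal R$ stay in a cube of polynomially bounded radius. On this cube, enlarged by $1$, the functions $f$, $W$ and their first derivatives are polynomially bounded. For $\|\hat p-p\|\le1$, replacing $p$ by $\hat p$ changes $f$ and $W$ there by at most $\Lambda^{C_0}\|\hat p-p\|$.

Apply Euler's method to $\dot x=f$, $\dot z=W$, with step $h$ and an additional error of at most $h^2$ in each step. By the discrete Gronwall inequality, the error in $x$ is at most $\Lambda^{C_0}e^{LT}h$, as long as this is below $1$. The variable $z$ does not enter the equation for $x$, so its error is larger only by a polynomial factor. Choose $h$ of order $\epsilon e^{-LT}\Lambda^{-C_0}$ so that the error in $\alpha z$ is at most $\epsilon$. Run Algorithm 1 with accuracy $h\Lambda^{-C_0}$, which gives the stated number of queries.

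It remains to realize one Euler step of $f_{\hat p}$ by a network, with error at most $h^2/2$. This part is standard; see [15] for constructions of this kind. The real and imaginary parts of $(1+\mathrm i\delta_j/2^k)^{2^k}$ approximate $\cos\delta_j$ and $\sin\delta_j$ with error $O(\delta_j^2/2^k)$ once $2^k\ge\delta_j^2$. Thus $k=O(\log(\Lambda/h))$ complex squarings suffice for each angle. By the addition formulas, each $F_i$ then needs a bounded number of products of linear combinations, and $W$ needs $O(m)$ squares.

A product is a difference of two squares. Squares and identity maps are realized through

$$y^2=\frac{\tanh(1+\eta y)-2\tanh1+\tanh(1-\eta y)}{\eta^2\tanh''(1)}+O(\eta^2y^4),\qquad y=\frac{\tanh(\eta y)}\eta+O(\eta^2|y|^3).$$

One step has $O(k)$ layers and polynomially bounded intermediate values. So $\eta=h\Lambda^{-C_0k}$ gives the required accuracy, with $O(mk)$ neurons per step. We compose the $T/h$ steps and add one output neuron $\tanh(\alpha z)$. This proves (14) and the size bound. ∎

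**Remark.** In [4], the norms of $(f,W)$ and of its Jacobian on the region considered are absorbed into the constants, together with $T$ and $\alpha$. With that convention, $O(1/\epsilon)$ Euler steps suffice, and the network above has $O(m\epsilon^{-1}\log(\Lambda/\epsilon))$ neurons. The existence bound of [4] requires $O(m^6\epsilon^{-2})$.

Theorem 2 also gives a validation principle. Take any other system $p'$ with positive damping and $\|p'\|\le\Lambda$, whose label function $u'$ solves (7) for $f_{p'}$. Let $V_T'$ be its function (13). On the event of Theorem 2, Gronwall's inequality and (10) give

$$\sup_{\mathcal R}|V_T'-V_T|\le\Lambda^{C_0}e^{LT}\|u'-u\|_{L^2(\nu)}.$$

Within the model class, a small root-mean-square error under $\nu$ thus guarantees a small error at every state of $\mathcal R$.

The factor $e^{LT}$ disappears if we ask only about states whose fate is robust. Add a disturbance $w(t)$ to the speed equations in (1), and call it *$\eta$-small* if $\|w(t)\|_\infty\le\eta(1+\|\omega(t)\|_\infty)$ for all $t\ge0$.

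**Corollary 1.** *Suppose that Assumption 1 holds. Let $\mathcal N\subset\mathcal D$ be a neighborhood of $\mathcal E$, and let $\eta,\kappa\in(0,1)$. From $\Lambda^{C_0}\eta^{-2}\log(2/\kappa)$ labels, Algorithm 1 returns a model for which, with probability at least $1-\kappa$, the following holds for all $x\in\mathbb R^{2m}$. If the true system reaches $\mathcal N$ from $x$ under every $\eta$-small disturbance, so does the learned model. If it reaches $\mathcal N$ under no such disturbance, the learned model does not reach it.*

*Proof.* Apply Theorem 2 with $\epsilon=\eta/(3\Lambda)$. A trajectory of $f_{\hat p}$ is a trajectory of $f_p$ under the disturbance $G_{\hat p-p}(\delta)-\Gamma_{\hat p-p}\,\omega$, which is $\eta$-small. ∎

## 5 Conclusions

For three or more generators, the DOA determines the classical swing model. The reason is that its backward images fill a fixed fraction of the available phase volume, while they remain thin in the variable $\delta+\omega/\gamma$. When the operating point is known and Assumption 1 holds, this rigidity can be used in polynomial time. Each stability test contributes to a linear equation for the coefficients, and explicit tests make these equations well conditioned. The result is a convex training method with a uniform error bound for the finite-horizon Zubov function, at a cost polynomial apart from the factor $e^{LT}$.

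The method has limitations. It chooses its own states, some of them at large speeds, and its exponents are large and have not been optimized. Nothing is proved here about uniform samples from a fixed box, or about gradient descent on a generic architecture. Corollary 1 bounds the cost of learning, not the cost of following the learned model for an infinite time. Whether membership in $\mathcal D$ alone always suffices for polynomial-time recovery, without the speed bound in (c), remains open.
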